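# The Last Measurements in Sequential Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian measurements of a $K$-sparse signal in $\mathbb R^N$ arrive one at a time, basis pursuit returns a sequence of wrong answers and then, at a random time $\tau$, the signal itself. Existing results locate $\tau$ and describe its fluctuations. They do not say how wrong the decoder is just before it stops.

In this paper we find the joint limit law of the last wrong answers, for arbitrary signal magnitudes and for polynomial as well as linear sparsity. On the support, each answer is a soft-thresholded noisy copy of the signal, with a noise level set by a stationary $\chi^2$ renewal process. The decisive measurement is atypical: its normalized squared prediction error has three degrees of freedom instead of one.

For equal magnitudes and linear sparsity, the last wrong answer misses exactly one nonzero entry with probability tending to $2-\sqrt2$, whatever the ratio $K/N$. For equal magnitudes and $K=\sqrt N$, a single measurement takes the relative error from $1/2$ to $0$. For Gaussian magnitudes the last relative error is of order $1/K$.

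## I. Introduction

Malioutov, Sanghavi and Willsky [1] proposed to decode after every measurement and to stop once the data certify the reconstruction. With $y_i=a_i'x^*$ and independent $a_i\sim\mathcal N(0,I_N)$, basis pursuit produces the sequence
$$\hat x^M=\arg\min\|x\|_1\quad\text{s.t.}\quad a_i'x=y_i,\ \ i\le M.\tag{1}$$
Let $\tau$ be the first $M$ with $\hat x^M=x^*$. Their sparsity test detects this time without delay. In their example run, the error moves irregularly and then vanishes. We ask what the end of such a run looks like. How far is $\hat x^{\tau-1}$ from the signal, and how much of the support has it found?

The location of $\tau$ is known from [2]–[4], and Goldstein, Nourdin and Peccati [5] showed that its fluctuations are Gaussian. The error of $\ell_1$ methods at a fixed ratio $M/N$ is described by scalar soft-thresholding models [6]–[8]. Closest to our question, Khajehnejad et al. [9] showed that slightly below the required number of measurements, basis pursuit identifies all but a small fraction of the support, for suitable magnitude distributions. None of these results resolves a single measurement. In addition, $\tau$ is spread over at least order $\sqrt K$ values, so a limit theorem at fixed $M$ does not transfer to $M=\tau-1$.

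In Section III we show that the distance to recovery behaves as a budget, from which each measurement subtracts an independent $\chi^2_1$ variable. Proposition 1 gives the law of this budget as it runs out. Section IV contains the main result, Proposition 2, which converts the budget into the reconstructions. Proposition 3 then shows that the $\chi^2_T$ error statistic of [1] becomes $\chi^2_{T+2}$ on the last $T$ measurements. Sections V and VI give explicit laws for the last errors and the number of missed entries.

Adding one constraint to an already solved problem is the idea of the cavity, or leave-one-out, method [10]. The usual arguments need a Hessian, which (1) lacks. We replace it by Milman's proof of Dvoretzky's theorem (see [11]) and the rotation invariance of the dual solution.

## II. Brief overview of the phase transition

Fix $\beta\in(0,1)$ and an integer $J$. Throughout, $N\to\infty$ and
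$$N^\beta\le K\le(1-\beta)N.$$
By symmetry we take $x^*=(x_1,\dots,x_K,0,\dots,0)$ with all $x_i>0$. The magnitudes may depend on $N$ in any way. Put $n=N-K$, and for a standard normal $g$ let
$$d=\min_{a\ge0}\big\{Ka^2+n\,E(|g|-a)_+^2\big\}.$$
Let $\alpha$ be the minimizer, and let $\kappa=\alpha\sqrt{K/d}$. The phase transition occurs at $M\approx K+d$ [3], [4].

The minimizer satisfies $K\alpha=nE(|g|-\alpha)_+$. Integration by parts gives $\alpha E(|g|-\alpha)_+^2\le2E(|g|-\alpha)_+$. With Gaussian tail estimates, these imply
$$c\le\alpha=\sqrt{2\log(N/K)}+O(1),\qquad K\alpha^2\le d\le K(\alpha^2+2),\qquad c\le\kappa\le1.\tag{2}$$
Taking a small constant $a$ in the definition of $d$ shows that $d\le(1-c)n$. Here and below, constants may depend on $\beta$ and $J$.

Write $L=\log N$ and $k=\lfloor K^{1/18}\rfloor$. The notation $\tilde O$ hides fixed powers of $L$, and unmarked norms are Euclidean. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Estimates proved w.o.p. at fixed times hold at all relevant times simultaneously, by a union bound, so they may be used at random times.

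The Gaussian width of a set $T$ is $\omega(T)=E\max_{u\in T}g'u$, for a standard Gaussian vector $g$. Besides Gaussian and spherical concentration, we use four facts about a standard Gaussian $p\times q$ matrix $H$.

* **(F1)** [4, Thm. 7.1] Let $\Pi$ be the projection onto a closed convex cone, and let $\delta=E\|\Pi g\|^2$. The kernel of $H$ meets the cone nontrivially if $p\le\delta-t$, and only trivially if $p\ge\delta+t$. Each assertion fails with probability at most $4e^{-t^2/(8\delta+8t)}$.
* **(F2)** (Gordon [12]) For a closed set $T$ of unit vectors, $\min_T\|Hu\|\ge\sqrt{p-1}-\omega(T)-L$ w.o.p. In particular, for $p>q$ the least singular value is at least $\sqrt{p-1}-\sqrt q-L$.
* **(F3)** (Chevet, see [11]) For compact $T$, w.o.p. $\max_T\|Hu\|=O\big(\omega(T)+(\sqrt p+L)\max_T\|u\|\big)$.
* **(F4)** [13, Sec. 3.2] For $p\ge q$ and fixed $u\ne0$, we have $\|u\|^2/u'(H'H)^{-1}u\sim\chi^2_{p-q+1}$.

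## III. The stopping time as a level crossing

We first eliminate the support coordinates. Split the measurement matrix as $A^M=[A_S,\,B]$, where $A_S$ has $K$ columns. Put
$$e=\mathbf 1/\sqrt K,\qquad Y=A_Se,\qquad G=A_S(I-ee').$$
Then $Y$, $G$ and $B$ are independent. For $M\ge K-1$, a nonzero null vector of $A^M$ that does not increase the $\ell_1$ norm of $x^*$ has the form $h=\lambda(\zeta-e,\,w)$, with $\lambda>0$ and $\zeta\perp e$. For vectors of this form,
$$\|x^*+h\|_1-\|x^*\|_1=\lambda\big(\|w\|_1-\sqrt K\big)+2\sum_{i\le K}(-h_i-x_i)_+,\tag{3}$$
and $A^Mh=0$ reads $G\zeta=Y-Bw$.

We always write $m=M-K+1$. The left null spaces of $G$ have dimension $m$, and they are nested once padded with zeros. Choose an orthonormal sequence $q_1,q_2,\dots$ adapted to them, each $q_m$ having positive $M$-th entry. Set $(v_m,b_m')=q_m'[Y,B]$. These *reduced rows* are the recursive residuals of [14]. They are i.i.d. standard Gaussian and independent of $G$.

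The equation $G\zeta=Y-Bw$ is solvable exactly when $b_l'w=v_l$ for all $l\le m$. We then call $w$ *feasible at $m$*, and $\zeta=G^+(Y-Bw)$. Define
$$F_m(t)=\{w\text{ feasible at }m:\ \|w\|_1\le t\},\qquad V_m=\min\{t:F_m(t)\ne\emptyset\}.$$
This is $\ell_1$ interpolation of pure noise, a problem studied in [15], [16]. Its minimizer $w^m$ and its dual solution are almost surely unique. By (3),
$$\tau=K-1+m^*,\qquad m^*=\min\{m:V_m>\sqrt K\}.$$

Put $\Lambda=2\alpha^2\sqrt K$. The *budget* remaining $j$ steps before recovery is
$$\gamma_j=\Lambda\big(\sqrt K-V_{m^*-j}\big).$$
We also need the innovations
$$g_{m+1}=\frac{v_{m+1}-b_{m+1}'w^m}{\sqrt{1+\|w^m\|^2}}.$$
Each is standard normal and independent of the earlier reduced rows.

Let $m_\pm=\lfloor d\pm K^{0.6}\rfloor$, $t_+=\sqrt K+1$ and $\omega_m(t)=\omega(F_m(t))$. The first lemma, proved in Appendix A, says that near the transition the sets $F_m(t)$ are small.

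**Lemma 1.** *The following hold w.o.p.*

*(a) $|m^*-d|\le K^{0.55}$.*

*(b) The set $F_{m_-}(t_+)$ has diameter $O(k^{-3/2})$, and its points satisfy $\sqrt{1+\|w\|^2}=1/\kappa+O(k^{-3})$.*

*(c) If $m_-\le m<m_+$ and $V_m\le t_+$, then $V_{m+1}-V_m=\tilde O(K^{-1/2})$.*

A few fresh Gaussian rows map a small convex set almost onto a ball. We need this uniformly in $t$.

**Lemma 2.** *Condition on the first $m\ge m_-$ reduced rows, and suppose that Lemma 1(b) holds. Let $H$ have at most $N$ rows and $n$ i.i.d. $\mathcal N(0,\Sigma)$ columns. Assume that $\nu'\Sigma\nu\le2$ for all $3k$-sparse unit vectors $\nu$. Then w.o.p., for all such $\nu$ and all $t\in[V_m,t_+]$,*
$$\max_{w\in F_m(t)}\nu'H(w-w^m)=\sqrt{\nu'\Sigma\nu}\;\omega_m(t)+\tilde O(1/k).$$

*Proof.* For fixed $\nu$ and $t$, the main term is the mean of the left side. The fluctuations are subgaussian on the scale $k^{-3/2}$. Take an $N^{-3}$-net of the vectors $\nu$, which has $e^{O(kL)}$ points, and a grid of values of $t$ between which $\omega_m$ increases by at most $1/N$. A union bound gives an error $\tilde O(k^{-3/2}\sqrt k)$ on the net and grid. The bound $\|H\|\le N^2$ and monotonicity in $t$ extend it to all $\nu$ and $t$. $\square$

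The next lemma gives the effect of one measurement. It is proved in Appendix B.

**Lemma 3.** *W.o.p., for all $m$ with $|m-m^*|\le k$ and all $0\le s\le L$,*
$$\Lambda(V_{m+1}-V_m)=g_{m+1}^2+\tilde O(k^{-1/2}),\tag{4}$$
$$\kappa\,\omega_m(V_m+s/\Lambda)=\sqrt s+\tilde O(k^{-1/4}).\tag{5}$$

Let $X_0\sim\chi^2_3$, $X_1,X_2,\ldots\sim\chi^2_1$ and $U\sim\mathrm{Unif}[0,1]$ be independent. Define
$$\Gamma_0=-(1-U)X_0,\qquad\Gamma_j=UX_0+X_1+\dots+X_{j-1}\quad(j\ge1).$$

**Proposition 1.** *The vector $(\gamma_0,\dots,\gamma_J)$ converges in distribution to $(\Gamma_0,\dots,\Gamma_J)$.*

*Proof.* Let $\theta=1+L^3/(\Lambda\sqrt K)$. Dividing $v_1,\dots,v_{m_+}$ by $\theta$ changes their law by $O(\sqrt{m_+}(\theta-1))=o(1)$ in total variation. It also divides each $V_m$, $m\le m_+$, by $\theta$. It therefore suffices to prove the claim for the crossing of the higher level $\theta\sqrt K=\sqrt K+L^3/\Lambda$.

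By (4), w.o.p. $0<-\gamma_0\le L^2+1$, and uniformly in $l\le2L^3$,
$$\Lambda(V_{m^*+l}-\sqrt K)=-\gamma_0+\sum_{i=1}^lg_{m^*+i}^2+o(1).$$
Since $m^*$ is a stopping time, the summands are i.i.d. $\chi^2_1$ and independent of $\gamma_0$. We are thus observing a renewal process near the level $L^3+\gamma_0\to\infty$, which it crosses within $2L^3$ steps with probability tending to one.

By the renewal theorem [17], in the limit the interval covering this level is size-biased, the level is uniform within it, and the preceding intervals are independent with their original law. A size-biased $\chi^2_1$ variable is $\chi^2_3$. The limiting process has no point at the level itself, so the $o(1)$ error has no effect. $\square$

## IV. The last reconstructions

The budget does not depend on the magnitudes $x_i$. They enter through the last term of (3), which charges for entries that change sign. For $\xi>0$ define
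$$\Psi(\xi,z)=z^2-\operatorname{med}(z-2\alpha,\ \xi,\ z)^2,$$
where med denotes the median. This function is continuous and nonincreasing in $\xi$. It vanishes for $z\le\xi$, and
$$\Psi(\xi,z)\ge z\min(z-\xi,\,2\alpha)\qquad\text{for }z>\xi.\tag{6}$$

**Proposition 2.** *After enlarging the probability space, there are i.i.d. $\mathcal N(\alpha,1)$ variables $W_1,\dots,W_K$, independent of $(\gamma_j)$ and not depending on the magnitudes, with the following property. With probability tending to one, for each $1\le j\le J$ there are $\sigma_j>0$ and $W^j\in\mathbb R^K$ such that $\|W^j-W\|_\infty\le K^{-1/150}$ and*
$$\hat x_i^{\tau-j}=x_i-\sigma_j\operatorname{med}\big(W_i^j-2\alpha,\ x_i/\sigma_j,\ W_i^j\big),\qquad i\le K,\tag{7}$$
$$\sum_{i\le K}\Psi(x_i/\sigma_j,\,W_i^j)=\gamma_j+O(K^{-1/150}),\tag{8}$$
$$\|\hat x^{\tau-j}-x^*\|=\sigma_j\sqrt{K+d}\,\big(1+O(K^{-1/150})\big).\tag{9}$$

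Equation (7) is soft thresholding of $x_i+\sigma_j(\alpha-W_i^j)$ at the level $\alpha\sigma_j$, as in the scalar models of [6]–[8]. In those models the noise level is deterministic. Here it is random, and (8) determines it from the budget and the few entries that are lost.

*Proof.* By Proposition 1 we may assume that $\gamma_J\le\sqrt L$. We work at times $M=\tau-j$ with $1\le j\le J$.

*Step 1: the direction of the error.* Let $\zeta^M(w)=G^+(Y-Bw)$ and $\zeta^M=\zeta^M(w^m)$. For fixed $M$, given $G$ and the first $m$ reduced rows, the matrix $G^+[Y,B]$ has i.i.d. $\mathcal N(0,(G'G)^+)$ columns. By (F4), $\|\zeta^M\|^2/(1+\|w^m\|^2)$ is distributed as $\chi^2_{K-1}/\chi^2_{m+1}$. Hence
$$\|\zeta^M\|=\alpha^{-1}(1+O(k^{-3})).$$
Also $\|G^+\|=O(K^{-1/2})$ by (F2), because $m\ge cK$. Now (F3), Lemma 1(b) and (5) give $\|\zeta^M(w)-\zeta^M\|=O(k^{-3/2})$ on $F_m(\sqrt K)$.

Consequently the vectors $\bar h=(\zeta^M(w)-e,\,w)$ with $w\in F_m(\sqrt K)$ lie within $O(k^{-3/2})$ of one another, and
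$$\|\bar h\|^2=\frac{K+d}{K\alpha^2}+O(k^{-3/2}).\tag{10}$$
Since the null spaces are nested, this comparison also holds between different times $M\ge\tau-J$.

Multiplying $G$ on the right by a rotation that fixes $e$ leaves the reduced rows unchanged and rotates all the $\zeta^M$ together. So $\zeta^{\tau-1}/\|\zeta^{\tau-1}\|$ is uniform on the unit sphere of $e^\perp$, independently of the reduced rows. Multiply it by an independent $\chi_{K-1}$ variable and add an independent standard normal multiple of $e$. This gives $Z\sim\mathcal N(0,I_K)$, and we set $W=\alpha\mathbf 1-Z$.

Each difference $\zeta^M-\zeta^{\tau-1}$ is also rotation invariant, so its entries are $\tilde O(K^{-1/2}k^{-3/2})$. Writing $u(w)=\alpha\mathbf 1-\alpha\sqrt K\,\zeta^M(w)$, we obtain
$$\|u(w^m)-W\|_\infty=\tilde O(k^{-3/2}).\tag{11}$$

*Step 2: the cost of moving a few entries.* For feasible $w$ let
$$s(w)=\Lambda(\|w\|_1-V_m),\qquad\Delta(w)=u(w^m)-u(w).$$
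By (F4) and polarization, $d\,(G'G)^+=I+O(K^{-0.4})$ entrywise. We apply Lemma 2 to $H=-\sqrt d\,G^+B$ and use (5). For all $k$-sparse unit vectors $\nu$ and all $0\le s\le L$, this gives
$$\max_{s(w)\le s}\nu'\Delta(w)=\sqrt s+\tilde O(k^{-1/4}).\tag{12}$$
In particular, if $s(w)\le L$ and $|I|\le k$, then
$$\|\Delta_I(w)\|^2\le s(w)+\tilde O(k^{-1/4}).\tag{13}$$

*Step 3: optimality.* Write $h=\hat x^M-x^*=\lambda(\zeta^M(w)-e,\,w)$. Put $\sigma=\lambda/(\alpha\sqrt K)$ and $u=u(w)$, so that $h_i=-\sigma u_i$ for $i\le K$. The minimum of (3) is negative. After multiplication by $2\alpha/\sigma$, this says
$$s(w)+4\alpha\sum_i(u_i-x_i/\sigma)_+<\gamma_j.\tag{14}$$
Thus $w\in F_m(\sqrt K)$, and (10) gives (9) with $\sigma_j=\sigma$.

By the sum rule for subgradients, $h$ remains a minimizer over the null space when the last term of (3) is replaced by a suitable linear function $-\sum_i\nu_ih_i/\alpha$. Here
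$$\nu_i\in[0,2\alpha],\qquad\nu_i=0\ \text{ if }\hat x_i^M>0,\qquad\nu_i=2\alpha\ \text{ if }\hat x^M_i<0.\tag{15}$$
The new objective is positively homogeneous, so its minimum is zero. Therefore
$$s(\tilde w)+2\nu'u(\tilde w)\ge\gamma_j\quad\text{for all feasible }\tilde w,\ \text{ with equality at }w.\tag{16}$$

*Step 4: the vector $\nu$ is sparse.* The normal tail $Q$ has hazard rate at most $1+t_+$ at $t$. Treating $t\le3\sqrt L$ and $t>3\sqrt L$ separately, we get
$$Q(t-a)\le e^{4a\sqrt L}Q(t)+N^{-2},\qquad0\le a\le\sqrt L.\tag{17}$$
Choose the deterministic $\sigma_+$ for which $\sum_iP(W_i\ge x_i/\sigma_++1)=L$. With probability tending to one, this inequality on $W_i$ holds on a set $I$ of $\lceil L/2\rceil$ indices.

Suppose that $\sigma\ge\sigma_+$. By (11), each $i\in I$ has $\Delta_i(w)\ge1/3$ or $u_i-x_i/\sigma\ge1/3$. By (13), the left side of (14) is then at least $cL$, which contradicts $\gamma_j\le\sqrt L$. So $\sigma<\sigma_+$.

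If $\nu_i\ne0$, then $u_i\ge x_i/\sigma$, and (11) and (13) give $W_i\ge x_i/\sigma_+-2L^{1/4}$. By (17), the expected number of such indices is $N^{o(1)}$. Hence $\|\nu\|_0<k$ with probability tending to one.

*Step 5: solving the local problem.* Combining (16) with (12), we have for every $s\le L$
$$s(w)-2\nu'\Delta(w)\le s-2\|\nu\|\big(\sqrt s-\tilde O(k^{-1/4})\big).$$
By (12), the left side is at least $-2\|\nu\|(L^{1/4}+o(1))$. The choice $s=4\sqrt L$ therefore shows that $\|\nu\|\le3L^{1/4}$. We may now choose $s=\|\nu\|^2$, which gives
$$s(w)\le2\nu'\Delta(w)-\|\nu\|^2+\tilde O(k^{-1/4}).$$
Compare this with (13), where $I$ is the support of $\nu$ together with any one further index. We obtain $\|\Delta_I(w)-\nu_I\|^2=\tilde O(k^{-1/4})$. Hence
$$\|\Delta(w)-\nu\|_\infty=\tilde O(k^{-1/8}),\qquad s(w)=\|\nu\|^2+\tilde O(k^{-1/8}).$$

Set $W^j=u+\nu$. By (11), $\|W^j-W\|_\infty=\tilde O(K^{-1/144})$. The conditions (15) say that $u_i$ is the median in (7). Finally,
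$$\sum_i\Psi(x_i/\sigma,W_i^j)=\|\nu\|^2+2\nu'u,$$
so the equality in (16) gives (8). $\square$

The error estimate of [1, Sec. V-A] rests on the fact that $T$ fresh measurements of a fixed reconstruction give a $\chi^2_T$ statistic. The last $T$ measurements obey a different law.

**Proposition 3.** *Fix $T\ge1$ and let $h=\hat x^{\tau-T}-x^*$. The variables $(a_{\tau-j}'h)^2/\|h\|^2$, $0\le j<T$, converge jointly to $X_0,\dots,X_{T-1}$. In particular, their sum converges to $\chi^2_{T+2}$.*

*Proof.* Take $J=T$ and let $\bar h^M=(\zeta^M-e,\,w^m)$. Only the last entry of $A^{M+1}\bar h^M$ is nonzero. If $r'$ is row $M+1$ of $G$, then $q_{m+1}'$ is proportional to $(-r'G^+,\,1)$, where $G^+$ uses the first $M$ rows. Applying $q_{m+1}'$ to $A^{M+1}\bar h^M$ gives
$$(a_{M+1}'\bar h^M)^2=(1+\|r'G^+\|^2)(1+\|w^m\|^2)\,g_{m+1}^2.$$
For $\tau-T\le M<\tau$, (F4), Lemma 1(b) and (10) show that the right side is $(1+O(k^{-3/2}))\|\bar h^M\|^2g_{m+1}^2$.

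For fixed times $M_0\le M$, the difference between the unit vectors along $\hat x^{M_0}-x^*$ and $\bar h^M$ is independent of $a_{M+1}$. Its inner product with $a_{M+1}$ is thus w.o.p. at most $L$ times its norm. For $M_0=\tau-T$ that norm is $O(k^{-3/2})$, by Step 1. Now (4) gives
$$(a_{\tau-j}'h)^2/\|h\|^2=\gamma_{j+1}-\gamma_j+o_P(1),$$
and Proposition 1 applies. $\square$

## V. Signals with equal magnitudes

Let $D_j$ be the number of nonzero entries of $x^*$ at which $\hat x^{\tau-j}$ is zero or has the wrong sign. By (7), $D_j=\#\{i:W_i^j\ge x_i/\sigma_j\}$.

**Proposition 4.** *Suppose that all $x_i$ are equal and that $\log K/\log N\to\rho\in(0,1]$. Put*
$$\vartheta=\frac{\sqrt\rho}{\sqrt\rho+\sqrt{1-\rho}}.$$
*Then for each fixed $j\ge1$, in probability,*
$$\frac{\|\hat x^{\tau-j}-x^*\|}{\|x^*\|}=(1+o_P(1))\,\frac{\sqrt{1+d/K}}{\alpha+\sqrt{2\log K}}\ \longrightarrow\ 1-\vartheta.$$
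*With probability tending to one, all $D_j$ lost entries are exactly zero. If $\mathcal P$ is a unit-rate Poisson process independent of $(\Gamma_j)$, then*
$$(D_j)_{1\le j\le J}\ \Rightarrow\ \big(1+\mathcal P(\vartheta\Gamma_j/2)\big)_{1\le j\le J}.$$

*Proof.* Take $x_i=1$, and put $\xi=1/\sigma_j$ and $\ell=\sqrt{2\log K}$. By (2), $\ell/(\alpha+\ell)\to\vartheta$.

Let $W_{(1)}\ge W_{(2)}\ge\cdots$ be the order statistics of $W^j$. They are within $K^{-1/150}$ of those of $W$. The centered top normal order statistics, multiplied by $\ell$, converge to a Poisson process of intensity $e^{-t}dt$ [18]. Thus $W_{(1)}=\alpha+\ell+o_P(1)$, and the spacings $E_i=i\ell(W_{(i)}-W_{(i+1)})$ converge to i.i.d. unit exponentials. The limits are the same for all $j$ and are independent of $(\Gamma_j)$.

Since $0<\Gamma_j<\infty$, (6) and (8) give $0<W_{(1)}-\xi=O_P(1/\ell)$. With (9) and (2), this proves the error formula. It also gives $W_{(1)}-2\alpha<\xi$, so no entry changes sign. Equation (8) now becomes
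$$\ell\sum_i(W_{(i)}-\xi)_+=\vartheta\gamma_j/2+o_P(1).$$
The left side is decreasing in $\xi$, and it equals $E_1+\dots+E_i$ at $\xi=W_{(i+1)}$. Hence $D_j>i$ exactly when $E_1+\dots+E_i\le\vartheta\gamma_j/2+o_P(1)$. $\square$

The variable $\Gamma_1$ has density $P(\chi^2_1>t)$ on $t>0$, so $Ee^{-s\Gamma_1}=(1-(1+2s)^{-1/2})/s$. Therefore
$$P(D_1=1)\ \to\ \frac2\vartheta\Big(1-\frac1{\sqrt{1+\vartheta}}\Big).$$
For linear sparsity $\vartheta=1$. The probability is then $2-\sqrt2$, the limit law of $D_1$ has mean $7/4$, and the last relative error is of order $1/\sqrt{\log N}$. For $\rho<1$ the relative error does not approach zero before recovery. It falls from $1-\vartheta$ to $0$ in one measurement.

## VI. More general magnitudes

The support is almost known before recovery, whatever the magnitudes are.

**Proposition 5.** *For every sequence of signals and every fixed $j\ge1$, $D_j$ is bounded in probability.*

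*Proof.* Fix a large $R$. Choose $\bar\sigma$ so that $\xi_i=x_i/\bar\sigma$ satisfies $\sum_iP(W_i\ge\xi_i)=R$. The hazard rate bound gives
$$P\big(W_i\ge\xi_i+1/(1+\xi_i)\big)\ge e^{-2}P(W_i\ge\xi_i).$$
Since $\max_iW_i\le2L$ w.o.p., (6) shows that each index for which the event on the left occurs has $\Psi(\xi_i,W_i^j)\ge c$. By Chebyshev's inequality, the sum in (8) evaluated at $\bar\sigma$ is at least $cR$, with probability $1-O(1/R)-o(1)$.

As $\gamma_j$ is bounded in probability, $\sigma_j<\bar\sigma$ with probability close to one for large $R$. In that case $D_j\le\#\{i:W_i\ge\xi_i-K^{-1/150}\}$. By (17), this count has mean at most $2R+1$. $\square$

Thus a bounded number of column exchanges turns the optimal basis at time $\tau-j$ into one that contains the true support. Trying all exchanges of a fixed size takes polynomial time, and the sparsity test of [1] recognizes the right one. For any fixed $j$ and $\varepsilon>0$, this gives a polynomial-time decoder that stops $j$ measurements before basis pursuit with probability at least $1-\varepsilon$ for large $N$.

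When small entries are present, they determine the last error.

**Proposition 6.** *Let the $x_i$ be i.i.d., independent of the measurements, with a bounded density $f$ that is right-continuous and positive at $0$. Fix $j\ge1$.*

*(a) Suppose $K/N\to0$. With probability tending to one, the only lost entry is the smallest. Moreover,*
$$\|\hat x^{\tau-j}-x^*\|=(1+o_P(1))\sqrt K\min_ix_i.$$

*(b) Suppose $K/N$ converges in $(0,1)$, so that $\alpha\to\alpha_0$ and $d/K\to d_0$. Let $(\pi_i,z_i)$ be a Poisson process of intensity $f(0)\,d\pi\times\mathcal N(\alpha_0,1)$ on $(0,\infty)\times\mathbb R$. Put $\Phi(t)=\sum_i\Psi(\pi_i/t,z_i)$, with $\alpha_0$ in place of $\alpha$. Then, jointly in $j\le J$,*
$$\sqrt K\,\|\hat x^{\tau-j}-x^*\|\ \Rightarrow\ \sqrt{1+d_0}\;\Phi^{-1}(\Gamma_j).$$

*Proof.* We apply Proposition 2 conditionally on the magnitudes.

(a) Here $\alpha\to\infty$. Evaluate the sum in (8) at $\sigma=t/(\alpha K)$, for $t\le t_0$. An index can be lost only if $Kx_i\le t_0(W_i+1)/\alpha$. The expected number of such indices with $Kx_i>2t_0$ is at most
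$$\|f\|_\infty t_0\,E\big((W_1+1)/\alpha-2\big)_+\to0.$$
The indices with $Kx_i\le2t_0$ are $O_P(1)$ in number, and they have $W_i^j/\alpha\to1$. So the sum vanishes at $t=(1-\varepsilon)K\min_ix_i$ and diverges at $t=(1+\varepsilon)K\min_ix_i$. Since $K\min_ix_i=O_P(1)$, it follows that $\alpha\sigma_j/\min_ix_i\to1$, and (9) gives the error. The ratio of the second smallest magnitude to the smallest has a limit law with no atom at one, so no other entry is lost.

(b) Evaluate the sum at $\sigma=t/K$, for $t\le t_0$. Only points $(Kx_i,W_i)$ in the region $\pi\le t_0(z+1)$ contribute. This region has finite limiting intensity, and by dominated convergence the points in it converge to the Poisson process. Hence the sum converges in distribution to $\Phi$, uniformly on compact sets.

The function $\Phi$ is continuous and increases from $0$ to $\infty$. It takes only countably many values on its flat stretches, while $\Gamma_j$ is independent of it and has a density. So $\Phi(t)=\Gamma_j$ has a unique root almost surely, and $K\sigma_j$ converges to it in distribution. Now apply (9). $\square$

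## VII. Conclusion and discussion

We have described sequential basis pursuit at the resolution of a single measurement. Near recovery the error keeps a nearly fixed direction, and each measurement spends a $\chi^2_1$ amount of a budget that does not depend on the magnitudes. The magnitudes decide how the remaining budget translates into error. Gaussian magnitudes give a last relative error of order $1/K$, while equal magnitudes can give one of order $1$.

The results are asymptotic. We have not optimized the exponents, and the extreme-value limits in Section V converge only logarithmically. The proofs use rotation invariance and do not cover Bernoulli measurements or $K=N^{o(1)}$. Section III uses little about the $\ell_1$ norm beyond (2) and Lemma 1, so we expect, but have not proved, a similar renewal law for nuclear-norm recovery.

## Appendix A. Proof of Lemma 1

Let $\Pi$ be the projection onto $C_t=\{(\lambda,w):\|w\|_1\le t\lambda\}$, where $t=\sqrt K$ or $t=t_+$. Let $\eta_\theta$ denote soft thresholding at level $\theta$. For a standard Gaussian vector $g=(g_0,\bar g)$,
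$$\Pi g=(g_0+t\theta,\ \eta_\theta(\bar g))\qquad\text{if $\theta\ge0$ solves}\quad\|\eta_\theta(\bar g)\|_1=tg_0+t^2\theta.$$
The sum $\|\eta_\alpha(\bar g)\|_1$ has mean $K\alpha$ and variance at most $2K$. By Bernstein's inequality it equals $K\alpha+\tilde O(\sqrt K)$ w.o.p. The left side of the equation decreases in $\theta$ and the right side has slope $t^2$, so $\theta=\alpha+\tilde O(K^{-1/2})$.

Gaussian concentration gives $\|\eta_\alpha(\bar g)\|^2=d-K\alpha^2+\tilde O(\sqrt K)$. Between $\alpha$ and $\theta$, the derivative of $\|\eta_a(\bar g)\|^2$ in $a$ is $-2\|\eta_a(\bar g)\|_1=\tilde O(K)$. Hence w.o.p.
$$\|\Pi g\|=\sqrt d+\tilde O(1),\qquad(\Pi g)_0/\|\Pi g\|=\kappa+\tilde O(K^{-1/2}).\tag{18}$$

(a) We have $V_m\le\sqrt K$ exactly when the kernel of the rows $(-v_l,b_l')$, $l\le m$, meets $C_{\sqrt K}$ nontrivially. Apply (F1) and (18).

(b) We localize with Gordon's inequality, in the manner of [3], [7]. Let $T$ consist of the unit vectors $u\in C_{t_+}$ with $|u_0-\kappa|\ge K^{-1/6}$. When (18) holds, every $u\in T$ satisfies
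$$g'u\le(\Pi g)'u\le\|\Pi g\|\,(1-K^{-1/3}/8).$$
Thus $\omega(T)\le\sqrt d-cK^{1/6}$, while $\sqrt{m_-}\ge\sqrt d-O(K^{0.1})$. By (F2), the kernel of the first $m_-$ rows misses $T$. Applied to $u=(1,w)/\sqrt{1+\|w\|^2}$, this gives the norm estimate. The set $F_{m_-}(t_+)$ is convex, so the estimate also holds at midpoints. The parallelogram law then bounds the squared diameter by $O(k^{-3})$.

(c) Let $p$ be the dual solution at $m+1$. It satisfies $\|\sum_lp_lb_l\|_\infty\le1$ and $\sum_lp_lv_l=V_{m+1}$. Since $m+1\le(1-c)n$, (F2) gives $\|p\|=O(1)$. Rotating the $m+1$ equations rotates $p$, so $p$ has a uniform direction and $p_{m+1}=\tilde O(K^{-1/2})$. Finally,
$$V_{m+1}=\sum_lp_lb_l'w^m+p_{m+1}(v_{m+1}-b_{m+1}'w^m)\le V_m+\tilde O(K^{-1/2}).\qquad\square$$

## Appendix B. Proof of Lemma 3

Go back to time $m_0=m-k$ and treat the following $3k$ rows as fresh. By Lemma 1, all the times involved are $d(1+O(K^{-0.4}))$, and the corresponding values of $V$ are $\sqrt K+o(1)$.

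*The value function is almost radial.* The function $\omega_{m_0}$ is continuous and strictly increasing, and it vanishes at $V_{m_0}$. It is concave, because the Minkowski average of $F_{m_0}(t_1)$ and $F_{m_0}(t_2)$ lies in $F_{m_0}((t_1+t_2)/2)$. Let $\psi$ be its convex inverse, with right derivative $\dot\psi$.

Let $H$ and $v$ collect the vectors $b_i'$ and the values $v_i$ of the next $l\le3k$ rows. Define
$$\mathcal V_l(z)=\min\{\|w\|_1:\ w\text{ feasible at }m_0,\ H(w-w^{m_0})=z\},\qquad r=r^l=v-Hw^{m_0}.$$
Then $V_{m_0+l}=\mathcal V_l(r)$. By Lemma 1(b), w.o.p.
$$\kappa\|r\|=\sqrt l+\tilde O(1),\qquad\|v\|=\sqrt l+\tilde O(1),\qquad r'v=l+\tilde O(\sqrt l).\tag{19}$$

By Lemma 2, there is $\varepsilon=\tilde O(1/k)$ such that for $t\le t_+$ the set $H(F_{m_0}(t)-w^{m_0})$ lies between the balls of radii $\omega_{m_0}(t)\pm\varepsilon$. Taking $l=3k$ shows that $\omega_{m_0}(t_+)\ge\|r^{3k}\|-\varepsilon$. Therefore
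$$\psi(\|z\|-\varepsilon)\le\mathcal V_l(z)\le\psi(\|z\|+\varepsilon)\qquad\text{for }1\le\kappa^2\|z\|^2\le5k/2.\tag{20}$$

*Its slope is fixed by symmetry.* Let $k/2\le l\le2k$. Let $p$ be the dual solution at $m_0+l$, and let $\mu$ be its last $l$ entries. Weak duality gives
$$\mathcal V_l(z)\ge\mathcal V_l(r)+\mu'(z-r).\tag{21}$$
By (20), $\mathcal V_l(z)\le\mathcal V_l(r)$ on the sphere of radius $\|r\|-2\varepsilon$. So $\mu'r\ge\|\mu\|(\|r\|-2\varepsilon)$, and the unit vectors along $\mu$ and $r$ differ by $\tilde O(k^{-3/4})$. With (19), this yields
$$\mu'v=\|\mu\|\big(\kappa\sqrt l+\tilde O(1)\big).$$

On the other hand, the pair consisting of $p$ and $(v_1,\dots,v_{m_0+l})$ is invariant in law under simultaneous rotations, and its inner product is $V_{m_0+l}$. Restriction to the last $l$ coordinates therefore acts as a random projection. W.o.p. it multiplies the squared norms of the two normalized vectors, and of their sum and difference, by $\frac l{m_0+l}(1+\tilde O(l^{-1/2}))$. Polarization gives
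$$\mu'v=\frac l{m_0+l}V_{m_0+l}+\tilde O(l^{-1/2})\|\mu\|\|v\|.$$
Comparing the two expressions, and using $\sqrt K/(\kappa d)=2\kappa/\Lambda$, we find
$$\|\mu\|=\frac{2\kappa}\Lambda\big(\sqrt l+\tilde O(1)\big).$$

Now apply (20) and (21) at $z=r+\mu/\|\mu\|$ and at $z=r-r/\|r\|$. Convexity of $\psi$ gives
$$(1-2\varepsilon)\,\dot\psi(\|r\|-1)\le\|\mu\|\le(1+2\varepsilon)\,\dot\psi(\|r\|+2).$$
Let $\varrho$ satisfy $3k/4\le\kappa^2\varrho^2\le3k/2$. By (19), there are two values $l_\pm$ with $\sqrt{l_\pm}=\kappa\varrho+\tilde O(1)$ and $\|r^{l_-}\|+2\le\varrho\le\|r^{l_+}\|-1$. Since $\dot\psi$ is monotone,
$$\Lambda\dot\psi(\varrho)=2\kappa^2\varrho\,\big(1+\tilde O(k^{-1/2})\big).\tag{22}$$

*One more row.* Let $\phi(\theta)=\mathcal V_{k+1}(r^k,\theta)$. This is the least $\ell_1$ norm of a vector $w$ that is feasible at $m$ and satisfies $b_{m+1}'(w-w^{m_0})=\theta$. By (20), $\phi(\theta)$ and $V_m$ are values of $\psi$ at points within $\varepsilon$ of $\sqrt{\|r^k\|^2+\theta^2}$ and $\|r^k\|$, respectively. Integrating (22) gives
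$$\Lambda(\phi(\theta)-V_m)=\kappa^2\theta^2+\tilde O(k^{-1/2}),\qquad|\theta|\le L^2.\tag{23}$$

The minimum of $\phi$ is attained at $b_{m+1}'(w^m-w^{m_0})$, which is $\tilde O(k^{-3/2})$ by Lemma 1(b) and independence. The next measurement imposes
$$\theta=v_{m+1}-b_{m+1}'w^{m_0}=g_{m+1}/\kappa+\tilde O(k^{-3/2}).$$
Substituting this in (23) proves (4).

For (5), put $t=V_m+s/\Lambda$. The set $\{\phi\le t\}$ is an interval containing the minimizer, and by (23) it lies inside $(-L^2,L^2)$. Its right endpoint $\theta^*$ has $\phi(\theta^*)=t$, so $(\kappa\theta^*)^2=s+\tilde O(k^{-1/2})$. Lemma 2, applied at time $m$ to the single row $b_{m+1}'$, gives $\theta^*=\omega_m(t)+\tilde O(1/k)$. This proves (5). $\square$
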